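# Replica Placement with Link Bandwidths on Trees and Directed Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The replica placement model has three kinds of constraints: server capacities, distance bounds and link bandwidths. Earlier approximation algorithms for the model handle the first two. We enforce all three exactly.

For unsplittable requests on trees, we give a $(2+\varepsilon)$-approximation in quasi-polynomial time. With numbers written in binary, no ratio $2-\varepsilon$ is possible in such time unless NP has quasi-polynomial time algorithms.

For splittable requests on directed acyclic graphs of bounded tree-width, approximability is governed by the out-degree. We give a polynomial time $O(dt)$-approximation for out-degree $d$, a given tree-decomposition of width $t$, and polynomially bounded arc lengths. Conversely, a polynomial dependence on $d$ is necessary at tree-width two unless P = NP. If a single node has unbounded out-degree, the problem is NP-hard to approximate within $2^{\log^{1-\varepsilon}n}$ at tree-width two, even with unit requests and unit bandwidths.

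**Keywords and phrases** Approximation Algorithms, LP Rounding, Hardness of Approximation

## 1 Introduction

In replica placement, copies of a database are installed at some nodes of a network, and the requests of the clients are routed to these copies. The model of Benoit, Rehn-Sonigo and Robert [7] limits the load of a server, the distance travelled by a request, and the traffic on a link. Arora et al. [3] obtained constant factor approximations for the first two constraints on tree-like directed acyclic graphs (DAGs). We ask which tree-like networks remain approximable under all three.

**Replica Placement Problem.** We are given a DAG $G=(V,E)$ with $n$ nodes, none of them isolated, and a capacity $W$. The nodes without incoming arcs are the *clients*. Client $a$ has a request $r(a)\le W$ and a distance bound $d_{\max}(a)$. Arc $e$ has a length and a bandwidth $b(e)$. All numbers are non-negative integers written in binary, except that a bandwidth may be infinite.

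A path starting at $a$ is *admissible* if its length is at most $d_{\max}(a)$. This includes the trivial path, so a client can host its own replica. A *routing* distributes each request over the admissible paths of its client. The *load* of a node is the flow that ends there.

A routing is *feasible* if every load is at most $W$ and every arc $e$ carries at most $b(e)$. Each node with positive load needs a replica, and we minimize the number of replicas.

Under the *Single* policy each client uses one path. Under the *Multiple* policy requests may be split. The two optima satisfy $\mathrm{OPT}_M\le \mathrm{OPT}_S$. Trees are directed towards their root, and tree-width refers to the underlying undirected graph.

**Prior Work.** Consider first the Single policy without bandwidths. On trees it is NP-hard to approximate below $3/2$, and it has a 2-approximation when there are no distance bounds [6, 7]. Arora et al. [4] gave a constant factor approximation with distance bounds.

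The constant was lowered to 680 in [3]. That paper also gave an $O(\Delta+t)$-approximation for DAGs of degree $\Delta$ and tree-width $t$, and for tree-like compositions of such DAGs (TBDBT-DAGs). Aggarwal et al. [1] obtained $O(t)$, with no degree bound, for undirected graphs with hop distances. On general DAGs a logarithmic ratio follows from Wolsey's greedy algorithm [14].

With bandwidths, Rehn-Sonigo [13] gave an exact algorithm on trees for a different policy, in which every client must use the first replica on its way to the root. Andreev et al. [2] studied source location under link capacities, without distance bounds. We know of no earlier approximation guarantee for the Single or Multiple policy under all three constraints, even on trees.

**Our Results.** The first result determines the best ratio attainable on trees in quasi-polynomial time.

- On trees, in time $n^{O(\log^6 n/\varepsilon)}$ times a polynomial in the input length, one can obtain ratio $2+\varepsilon$ for the Single policy and $1+\varepsilon$ for the Multiple policy. For the Single policy, ratio $2-\varepsilon$ is NP-hard (Theorem 8).

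Beyond trees, the Single policy with bandwidths is inapproximable for a simple reason (Observation 13). Our algorithm for DAGs therefore concerns the Multiple policy.

- On DAGs of out-degree at most $d$ with polynomially bounded lengths, given a tree-decomposition of width $t$, the Multiple policy has a polynomial time $O(dt)$-approximation. On trees with arbitrary lengths, both policies have a polynomial time constant factor approximation (Theorem 12).

In-degrees are unrestricted, so this class of graphs contains the TBDBT-DAGs. In view of [1], one might expect the bound on the out-degree to be removable. Our last result shows that it is not.

- At tree-width two, both policies are NP-hard to approximate within $d^{c}$, for an absolute constant $c>0$ and every sufficiently large fixed $d$. If one node may have large out-degree, they are NP-hard to approximate within $2^{\log^{1-\varepsilon}n}$, even when all requests and bandwidths equal 1 (Theorem 15).

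Thus, at any fixed tree-width $t\ge 2$ and with polynomially bounded lengths, the best polynomial time ratio for the Multiple policy is $d^{\Theta(1)}$ unless P = NP. With bandwidths, networks of tree-width two are harder than arbitrary DAGs are without them.

We do not obtain $2+\varepsilon$ in polynomial time. The lower bound of 2 uses bandwidths and binary numbers, so it does not apply when $W$ is polynomially bounded, as assumed in [3]. Without bandwidths, the gap between $3/2$ and $2$ remains.

**Discussion.** Without bandwidths, the problem is a capacitated set cover problem. With them, a replica can also help clients that it does not serve, by freeing a short link for them. This can start a long chain of reroutings, which is the source of our hardness result.

On a tree there is no rerouting, and the benefit of extra replicas has diminishing returns. We use this to prune partial solutions, in the spirit of the trimmed dynamic programs for knapsack [11]. The pruning error is paid for with a few extra replicas, so no constraint is violated.

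On DAGs we use an LP that partitions the network fractionally into pieces, each with its own routing. The rounding adapts the pulling procedure of [3] and the clustering by LP weight of [1]. Afterwards, the clusters interact only through node loads and through the arcs that leave saturated nodes. Bounded out-degree makes these arcs few, and an argument in the style of Beck and Fiala [5] completes the rounding.

## 2 Preliminaries

We first express feasibility on trees by a recurrence. We then set up the decompositions used for DAGs.

**Plans on trees.** Let $H$ be the height of the tree. The root has *level* $H$, and the level of any other node is one less than that of its parent. The *deadline* of a client is the highest level it can reach by an admissible path. Put $\eta=W/n$.

▶ **Definition 1** (Plan). A *plan* consists of a set of nodes, called *sites*, and any number of *tokens* on non-client nodes. Its size is the number of sites plus the number of tokens. The capacity $\mathrm{cap}(v)$ is $\eta$ times the number of tokens on $v$, plus $W$ if $v$ is a site. Containment and union of plans are understood as for multisets.

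For $0\le\rho\le H$, let $r_\rho(v)=r(v)$ if $v$ is a client with deadline at most $\rho$, and let $r_\rho(v)=0$ otherwise. Define
$$\mathrm{out}_v(\rho)=\max\Big\{0,\ r_\rho(v)-\mathrm{cap}(v)+\sum_{c\text{ child of }v}\mathrm{out}_c(\rho)\Big\}.\tag{1}$$
The plan is *valid at $v$* if $\mathrm{out}_v(\mathrm{level}(v))=0$ and $\mathrm{out}_v(H)$ is at most the bandwidth of the arc leaving $v$, if there is one. It is *valid* if it is valid at every node. ◀

▶ **Lemma 2.** *There is a valid plan of size $\mathrm{OPT}_M$ with no tokens. A valid plan of size $s$ can be converted in polynomial time into a Multiple solution of cost at most $s$, and into a Single solution of cost at most $2s$.*

**Proof.** Take the replicas of an optimal Multiple solution as sites. By induction, the flow with deadline at most $\rho$ that leaves $v$ is at least $\mathrm{out}_v(\rho)$. Hence this plan is valid.

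For the conversion we use the earliest-deadline rule, as in [6]. Going bottom-up, each node $v$ takes waiting requests in order of deadline, until their total reaches $\mathrm{cap}(v)$ or none is left. The last request is split under the Multiple policy and taken whole under the Single policy.

In both cases, the amount with deadline at most $\rho$ that still waits after $v$ is at most $\mathrm{out}_v(\rho)$. So all requests are served, and the distance and bandwidth constraints hold.

It remains to respect $W$. A client that is a site serves only itself. Consider a non-client node $v$ carrying $s_v\ge1$ elements of the plan. Then $\mathrm{cap}(v)\le W+(s_v-1)\eta$. Open a replica at $v$. Under the Single policy, also move the last request taken to a replica at its own client. The load of $v$ is now at most $\mathrm{cap}(v)$.

While the load exceeds $W$, some client contributes more than $\eta$ to it. Serve that client entirely at its own node. This happens at most $s_v-1$ times. Thus $v$ accounts for at most $s_v$ replicas under the Multiple policy, and at most $s_v+1\le 2s_v$ under the Single policy. ◀

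**Decomposition trees.** The nodes and arcs of $G$ are called *elements*. A node *touches* itself and its incident arcs. The *boundary* $\partial X$ of a set $X$ of elements consists of the nodes that touch both an element in $X$ and an element outside $X$. The following is immediate.

▶ **Property 3** (Separation). *On any path, the starting node and all nodes and arcs before the first node of $\partial X$ lie all in $X$ or all outside $X$. If the path avoids $\partial X$, this applies to the whole path.*

From a tree-decomposition of width $t$ we build a tree $\mathcal T$ of maximum degree three. For each element, attach a new leaf to a bag containing the nodes that touch it. Then split bags of large degree into copies. Each edge of $\mathcal T$ divides the elements into two sets, whose common boundary lies in a bag and so has at most $t+1$ nodes.

We identify a subtree of $\mathcal T$ with the elements on its leaves. For a set $K$ of edges of $\mathcal T$, the components of $\mathcal T-K$ are the *cells* of $K$, and $\partial K$ is the union of the boundaries of its edges. Every cell $C$ satisfies $\partial C\subseteq\partial K$.

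A *piece* is a subtree with one, two or three edges of $\mathcal T$ leaving it. There are polynomially many pieces, and each has at most $3(t+1)$ boundary nodes.

▶ **Observation 4.**

1. *Given non-negative weights of total $\Lambda$ on the vertices of $\mathcal T$, one can find at most $3\Lambda$ edges such that each of their cells has weight at most 1 or is a single vertex.*
2. *The cells of a non-empty edge set $K$ can be divided into at most $2|K|$ pieces.*

**Proof.** For the first part, root $\mathcal T$. Repeatedly take a lowest vertex whose remaining subtree has weight more than 1, and delete its incident edges. Each step deletes at most three edges and detaches weight more than 1.

For the second part, a subtree with $q\ge4$ leaving edges contains an edge having at least two of them on each side. Splitting repeatedly at such edges produces $q-2$ pieces. So a cell with $q\ge1$ leaving edges yields at most $q$ pieces, and these numbers $q$ sum to $2|K|$. ◀

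## 3 Algorithm for Trees via Pruned Families of Plans

By Lemma 2, it suffices to find a valid plan of nearly minimum size. We first describe a partial plan by the demand it leaves unserved. We then show that any family of partial plans can be replaced by a small family that is almost as good, and apply this recursively.

Let $L=\lfloor\log_2 n\rfloor+1$. Number the nodes $v_1,\dots,v_n$ in post-order, always visiting a child with the largest subtree first. Let $V_i=\{v_1,\dots,v_i\}$, and let $F_i$ be the set of nodes outside $V_i$ that have a child in $V_i$.

We have $|F_i|\le L$. Indeed, every $p\in F_i$ other than $v_{i+1}$ is a proper ancestor of $v_{i+1}$, and $v_{i+1}$ lies under a child of $p$ that was not visited first. That child's subtree has at most half the size of the subtree of $p$.

▶ **Definition 5** (Profile). An *$i$-plan* has its sites in $V_i$, has its tokens in $V_i\cup F_i$, and is valid at every node of $V_i$. For $p\in F_i$ and $0\le\rho\le H$, the *profile* of an $i$-plan $S$ is
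$$h_S(p,\rho)=\sum_{c\in V_i\text{ child of }p}\mathrm{out}_c(\rho)-\eta\cdot(\text{number of t okens on }p).$$
A *move* adds a site in $V_i$, or a token on a non-client node of $V_i\cup F_i$. Its *gain* at $(p,\rho)$ is the resulting decrease of $h_S(p,\rho)$. ◀

Moves preserve validity. Every gain lies in $[0,W]$, and a token on $p$ always has gain exactly $\eta$ at $(p,\rho)$. Since (1) is monotone, we also have the following substitution rule.

> (∗) Let $S,S'$ be $i$-plans with $h_{S'}\le h_S$, and let $T\subseteq V_j\setminus V_i$ be a set of sites. If $S\cup T$ is a $j$-plan, then so is $S'\cup T$, and $h_{S'\cup T}\le h_{S\cup T}$.

### 3.1 Pruning a Family of Plans

▶ **Lemma 6.** *The decrease of $h_S(p,\rho)$ caused by a fixed collection of moves is non-decreasing in $\rho$, and does not increase when $S$ is enlarged.*

**Proof.** Regard the profile as a function of the vector $x$ with $x_v=r_\rho(v)-\mathrm{cap}(v)$. Consider the non-decreasing functions $\varphi$ for which $\varphi(x+y)-\varphi(x)$ is non-decreasing in $x$ for every $y\ge0$.

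This class contains the coordinate functions and is closed under sums. By convexity, it is also closed under $\varphi\mapsto\max\{0,\varphi\}$. So it contains every $\mathrm{out}_c$, and the token term in the profile is linear. Raising $\rho$ raises $x$, while enlarging $S$ lowers $x$. Both claims follow. ◀

▶ **Lemma 7.** *Let $0<\delta\le1$. Let $\mathcal G$ be a family of $j$-plans, each obtained from the same plan $S_0$ by adding at most $2n$ elements. In time polynomial in $|\mathcal G|$ and the input length, we can compute a family $\mathcal G'$ of $n^{O(L^4/\delta)}$ $j$-plans containing $S_0$ with the following property. For every $S\in\mathcal G$, some $S'\in\mathcal G'$ satisfies*
$$h_{S'}\le h_S\qquad\text{and}\qquad |S'\setminus S_0|\le(1+\delta)\,|S\setminus S_0|.$$

**Proof.** We treat each value of $k=|S\setminus S_0|$ separately. If $k<L^2/\delta$, there are at most $(2n)^k$ distinct plans, and we keep them all. Otherwise let $m=\lfloor\delta k/L^2\rfloor\ge1$. Call the numbers $\eta,2\eta,\dots,2^{L-1}\eta$ *scales*. The largest scale exceeds $W/2$.

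*Creating slack.* We extend each $S$ as follows. For every $p\in F_j$ and every scale $g$, perform $m$ rounds. In a round, find the smallest $\rho$ for which some move has gain at least $g$ at $(p,\rho)$, and make that move. If there is no such $\rho$, do nothing. The resulting plan $S^+$ has at most $mL^2\le\delta k$ additional elements.

Let $\gamma(p,\rho)$ be the largest scale $g$ such that some move from $S^+$ has gain at least $g$ at $(p,\rho)$. It exists because tokens are always available, and it is non-decreasing in $\rho$ by Lemma 6. Every move from $S^+$ has gain less than $2\gamma(p,\rho)$ at $(p,\rho)$. We claim that
$$h_{S^+}\le h_S-m\gamma.\tag{2}$$

To see this, put $g=\gamma(p,\rho)$. By Lemma 6, a move with gain at least $g$ at $(p,\rho)$ existed throughout the extension. So each of the $m$ rounds for $(p,g)$ made a move with gain at least $g$ at some $(p,\rho')$ with $\rho'\le\rho$. By Lemma 6 again, its gain at $(p,\rho)$ was at least $g$. This proves (2).

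*Comparing plans.* Group the extended plans by their function $\gamma$, and fix one plan $\widehat S$ in each group. For a plan $S^+$ in that group, put
$$\alpha=h_{S^+}-h_{S^+\cup\widehat S},\qquad \beta=h_{\widehat S}-h_{S^+\cup\widehat S}.$$
Then $h_{S^+}=h_{\widehat S}+\alpha-\beta$. The union is reached from either plan by at most $2k$ moves. By Lemma 6, both $\alpha$ and $\beta$ are non-decreasing in $\rho$ and lie between $0$ and $4k\gamma$.

The *signature* of $S^+$ is the triple of functions
$$\Big(\gamma,\ \Big\lfloor \frac{2\alpha}{m\gamma}\Big\rfloor,\ \Big\lfloor \frac{2\beta}{m\gamma}\Big\rfloor\Big).$$
We keep one extended plan per signature. The profiles of two plans with the same signature differ by less than $m\gamma$ at every point. By (2), the plan kept in place of $S^+$ has profile at most $h_S$.

*Counting signatures.* The function $\gamma$ is constant on each of at most $L^2$ intervals of the form $\{p\}\times[\rho_1,\rho_2]$, which together cover its domain. On each interval, the two rounded functions are non-decreasing, with integer values between $0$ and $8k/m\le16L^2/\delta$. Thus a signature is determined by $O(L^4/\delta)$ breakpoints, each having at most $n+1$ possible positions. ◀

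### 3.2 Trees: Matching Upper and Lower Bounds

Let $0<\varepsilon\le1$ and $\delta=\varepsilon/(2L)$. For $i<j$ and an $i$-plan $S_0$, the procedure $\mathrm{Extend}(i,j,S_0)$ returns a family of $j$-plans.

- If $j=i+1$, it returns those of $S_0$ and $S_0\cup\{v_j\}$ that are valid at $v_j$.
- Otherwise, let $u=\lfloor(i+j)/2\rfloor$. For every $S_1$ returned by $\mathrm{Extend}(i,u,S_0)$, it calls $\mathrm{Extend}(u,j,S_1)$. It then prunes the union of the results by Lemma 7.

Consider a call whose recursion has height $q\le L$. Its plans add at most $(1+\delta)^q(j-i)\le 2n$ elements to $S_0$, so Lemma 7 applies.

Let $T\subseteq V_j\setminus V_i$ be any set of sites such that $S_0\cup T$ is a $j$-plan. We claim that the call returns a plan $S$ with $h_S\le h_{S_0\cup T}$ and $|S\setminus S_0|\le(1+\delta)^q|T|$.

This is clear for $j=i+1$. Otherwise, split $T$ into $T_1=T\cap V_u$ and $T_2=T\setminus V_u$. By induction, the first subcall returns a suitable replacement $S_1$ for $S_0\cup T_1$. By (∗), $S_1\cup T_2$ is a $j$-plan with profile at most $h_{S_0\cup T}$.

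By induction, the subcall for $S_1$ returns a replacement for $S_1\cup T_2$. This replacement has at most $(1+\delta)^{q-1}|T|$ elements outside $S_0$. Pruning loses one more factor $1+\delta$, which proves the claim.

Hence $\mathrm{Extend}(0,n,\emptyset)$ returns a valid plan of size at most $(1+\delta)^L\,\mathrm{OPT}_M\le(1+\varepsilon)\mathrm{OPT}_M$. Each call makes $n^{O(L^4/\delta)}$ subcalls, so there are $n^{O(L^6/\varepsilon)}$ calls in all. Lemma 2 converts the plan into a solution for either policy.

For the lower bound, take an instance of Partition whose numbers sum to $2B$. Fix $Q\ge3$ and put $W=QB$. A gadget is a node $v$ with one client child for each number, and one more client child with request $W-B$. Join $Q$ gadgets to a common root by arcs of bandwidth $B$. All other bandwidths are infinite and all lengths are zero.

If the numbers can be split evenly, each $v$ serves exactly $W$ and sends $B$ to the root. Then $\mathrm{OPT}_S\le Q+1$.

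Otherwise, note that a gadget has total request $W+B$, so it must serve at least $W$ internally. With only one replica, that replica must be at $v$ and have load exactly $W$. It must serve the large client, because $W-B>B$. The rest of its load would give an even split. So every gadget needs two replicas, and $\mathrm{OPT}_S\ge2Q$.

Taking $Q$ large and rescaling $\varepsilon$ gives our first main result.

▶ **Theorem 8.** *Let $\varepsilon>0$. Replica placement with bandwidths on trees has a $(2+\varepsilon)$-approximation under the Single policy and a $(1+\varepsilon)$-approximation under the Multiple policy. The running time is $n^{O(\log^6n/\varepsilon)}$ times a polynomial in the input length. With numbers in binary, the Single policy is NP-hard to approximate within $2-\varepsilon$ on trees.*

## 4 Replica Placement on DAGs of Bounded Out-degree

This section concerns the Multiple policy. Let $G$ have out-degree at most $d$, and let $\mathcal T$ be built from a tree-decomposition of width $t\ge1$. For fixed $t$, such a decomposition can be computed in linear time [8]. Write $k=\mathrm{OPT}_M$, and note that the total request is at most $kW$.

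We solve an LP and shorten its paths to obtain a stable routing. We then express that routing as a mixture of local options, and reduce the number of options in use.

### 4.1 LP Formulation

There is a variable $w_P\ge0$ for each piece $P$. There is also a variable $x(P,\pi)\ge0$ for each admissible path $\pi$ that starts at a client in $P$ and meets $\partial P$. We call $P$ the *label* of this flow. The *head* of $\pi$ is its part up to the first node of $\partial P$. The LP minimizes $\sum_P w_P$ subject to

$$\sum_{P\ni a}w_P=1\qquad\text{for every client }a,\tag{3}$$

$$\sum_{\pi\text{ starting at }a}x(P,\pi)=w_P\,r(a)\qquad\text{for every }P\text{ and client }a\in P,\tag{4}$$

$$\sum_{\pi\text{ with }e\text{ in its head}}x(P,\pi)\le w_P\,b(e)\qquad\text{for every }P\text{ and }e\text{ with }b(e)<\infty,\tag{5}$$

and subject to the requirement that the flows of all labels together form a feasible routing.

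▶ **Lemma 9.** *The LP has value at most $2k$. It can be solved in polynomial time if the lengths are polynomially bounded, or if $G$ is a tree.*

**Proof.** Take an optimal solution, and let $K$ consist of the edges of $\mathcal T$ incident to the leaves of its $k$ replica nodes. Observation 4 partitions $\mathcal T$ into at most $2k$ pieces, in which each replica node is a piece by itself.

Give these pieces weight 1, and label each path by the piece of its client. By Property 3, each path meets the boundary of its label. All constraints hold.

On a tree there are polynomially many paths. With polynomially bounded lengths, represent the flow for each pair $(P,a)$ in an acyclic network of polynomial size. Its states record a node, the length travelled, and whether $\partial P$ has been met. A solution decomposes into polynomially many paths. ◀

Fix an optimal LP solution, and discard the pieces of weight zero.

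### 4.2 Obtaining a Stable Routing

We cut $\mathcal T$ twice using Observation 4.

- First, put weight $8r(a)/W$ on the leaf of each client $a$. This gives a set $K_0$ of at most $24k$ edges.
- Second, for each piece $P$ and each edge leaving it, put weight $2w_P$ on one end of that edge. The total weight is at most $12k$, so this gives at most $36k$ edges.

Let $K_1$ be the union of the two edge sets. Then $|K_1|\le60k$. The cells of $K_1$ are called *clusters*.

A piece is *partial* for a cluster $C$ if some edge leaving the piece has both ends in $C$. Any other piece either contains $C$ or is disjoint from it. By construction,
$$\sum_{P\text{ partial for }C}w_P\le\tfrac12.\tag{6}$$
Moreover, a cluster or a cell of $K_0$ has total request at most $W/8$, unless it is a single vertex.

▶ **Lemma 10.** *By shortening paths and keeping their labels, we can obtain a feasible routing and sets of nodes $R\subseteq Z$ such that:*

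1. *$|R|\le k$, and $Z$ consists of $\partial K_0$ and the out-neighbors of $R$.*
2. *No flow leaves a node of $Z\setminus R$. Hence a path that meets $Z$ stays in $Z$.*
3. *No path with label $P$ leaves a node of $(\partial K_1\cup\partial P)\setminus Z$. If such a path avoids $Z$, it ends at one of these nodes.*
4. *The total flow reaching any node outside $Z$ is at most $W/8$.*

**Proof.** Process the nodes in topological order. A node $v$ belongs to $Z$ if it lies in $\partial K_0$ or has an in-neighbor in $R$.

If $v\in Z$, we *pull* as in [3]. That is, we make flow that passes through $v$ end at $v$, until the load of $v$ is $W$ or no flow passes. If flow still passes, we call $v$ *rich* and put it in $R$.

If $v\notin Z$, then for each label $P$ with $v\in\partial K_1\cup\partial P$, we make all paths with that label through $v$ end at $v$.

Shortening preserves the distance and bandwidth constraints. It also leaves the loads of processed nodes unchanged. Every rich node has load $W$, so $|R|\le k$. Properties 1 and 2 follow. So does Property 3 of the lemma, since every original path meets the boundary of its label.

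A path that reaches $v\notin Z$ has so far avoided $Z\supseteq\partial K_0$. By separation, its client lies in the same cell of $K_0$ as $v$. This cell is not a single vertex, since otherwise $v\in\partial K_0$. So its total request is at most $W/8$. This proves the last property and the feasibility of the loads. ◀

### 4.3 Reducing the Number of Replicas

For a client $a\in P$, let $f_P(a)$ be the flow of $a$ with label $P$, divided by $w_P$. By (4), it routes the whole request of $a$.

Call an arc *local* if its tail is outside $Z$. Suppose that $a$ lies in cluster $C$ and that a path of $f_P(a)$ uses a local arc $e$. By Lemma 10, the path meets no node of $Z\cup\partial K_1\cup\partial P$ up to and including the tail of $e$. Hence $e\in C\cap P$, and $e$ lies in the head of the path. By (5), the flows $f_P(a)$, summed over all $a\in P$, respect the bandwidth of every local arc.

**Options of a cluster.** Let $C$ be a cluster containing a client. By (3) and (6), the pieces containing $C$ have total weight $w_C\ge1/2$. For $a\in C$, define
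$$f_0(a)=\frac1{w_C}\sum_{P\supseteq C}w_P\,f_P(a).$$
The cluster has the following *options*, each of which routes all its clients.

- The *base option* uses $f_0(a)$ for every $a\in C$.
- For each piece $P$ that is partial for $C$, *option $P$* uses $f_P(a)$ for $a\in C\cap P$. For $a\in C\setminus P$ it uses $f_0(a)$, with every path stopped at its first node in $\partial P\setminus Z$, if it has one.

The base option places load only on $Z\cup\partial K_1$. Indeed, a path of $f_0(a)$ that avoids $Z$ ends at a node touching an element of $C$. If that node lies in $\partial P$ for some $P\supseteq C$, then it lies in $\partial C\subseteq\partial K_1$. It follows that option $P$ places load only on $Z\cup\partial K_1\cup\partial P$.

Each option by itself respects the bandwidths of local arcs. For the base option, this follows by averaging. In option $P$, the clients in $P$ use only local arcs in $P$. By separation, the stopped paths of the other clients use only local arcs outside $P$. Each of the two groups respects the bandwidths separately.

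A *mixture* assigns non-negative weights, summing to 1, to the options of each such cluster. It defines a routing.

Different clusters use disjoint sets of local arcs, so every mixture respects the bandwidths of local arcs. It sends no flow out of $Z\setminus R$. As in the proof of Lemma 10, it places load at most $W/8$ on each node outside $Z$. So a mixture is feasible provided that it respects the capacities in $Z$ and the bandwidths of the arcs leaving $R$.

▶ **Lemma 11.** *In polynomial time we can find a feasible mixture in which at most $4(d+2)k$ options have weight strictly between 0 and 1.*

**Proof.** In each cluster, start by giving option $P$ weight $w_P$, and give the remaining weight to the base option. This is possible by (6).

A client $a$ then uses $f_P(a)$ with weight $w_P$, for each partial piece $P\ni a$. By (3), it uses $f_0(a)$ with total weight $w_C$, possibly stopped early outside $Z$. The mixture is therefore the routing of Lemma 10, with some paths stopped at nodes outside $Z$. Hence it is feasible.

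Call a node *heavy* if its initial load exceeds $W/2$. There are at most $2k$ heavy nodes, and at most $dk$ arcs leave $R$. We keep the loads of these nodes and the flows on these arcs fixed. This requires at most $(d+2)k$ linear equations.

Call an option *live* if its weight lies strictly between 0 and 1, and let $N$ be the number of live options. A cluster with a live option has at least two. So preserving the sums of weights takes at most $N/2$ equations. Such a cluster is not a single vertex, so each live option routes a total of at most $W/8$.

Call a node *watched* if the loads that the live options place on it, summed without weights, exceed $W/2$. There are at most $N/4$ watched nodes. We keep their current loads fixed as well.

While $N>4(d+2)k$, we have fewer than $N$ equations on the $N$ live weights. We move along a non-zero direction that preserves all of them, until some weight reaches 0 or 1. That weight is never changed again.

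The load of a non-heavy node is unchanged while the node is watched. Once it is not watched, it never becomes watched again, and its load can grow by at most $W/2$ in total. Hence the final mixture is feasible. ◀

### 4.4 Bounded Out-degree: The Approximation Algorithm

There are at most $61k$ clusters, so at most $61k+4(d+2)k$ options have positive weight. We place replicas on $Z\cup\partial K_1$, and on $\partial P$ for each option $P$ of positive weight. Their number is at most
$$dk+60(t+1)k+3(t+1)\big(61+4(d+2)\big)k=O(dt)\,k.$$

On a tree we have $d=t=1$. The replicas form a valid plan, as in the proof of Lemma 2, and that lemma gives a Single solution of at most twice the cost. Our second main result follows.

▶ **Theorem 12.** *Consider DAGs of out-degree at most $d$ with polynomially bounded lengths, given with a tree-decomposition of width $t$. Replica placement with bandwidths has a polynomial time $O(dt)$-approximation on these DAGs under the Multiple policy. On trees with arbitrary lengths, both policies have a polynomial time constant factor approximation.*

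## 5 Hardness on DAGs of Tree-width Two

We first explain why Theorem 12 cannot extend to the Single policy on DAGs.

▶ **Observation 13.** *For every $\varepsilon>0$, the Single policy with binary numbers is NP-hard to approximate within $n^{1-\varepsilon}$ on DAGs of tree-width two and degree at most four.*

**Proof.** Given a Partition instance with sum $2B$, create one client per number. A gadget merges these clients by a binary tree and then offers two parallel two-arc routes, each of bandwidth $B$. Merge $Q$ gadgets by a binary tree into a root. Set $W=2QB$, all lengths to zero and all other bandwidths to infinity.

If there is an even split, one replica at the root suffices. Otherwise, every gadget contains a replica. Take $Q$ to be a sufficiently large polynomial. ◀

We now show that the dependence on $d$ is necessary even when requests may be split. We reduce from minimum monotone satisfying assignment of depth three. An instance $\Phi$ is an AND of clauses. Each clause is an OR of terms, and each term is an AND of variables. Let $\mu(\Phi)$ be the least number of true variables in a satisfying assignment.

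Regard the terms of different clauses as distinct, and delete unused variables. We associate with $\Phi$ the linear system
$$\sum_{\tau\in C}y_\tau\ge1\quad\text{for each clause }C,\qquad y_x-y_\tau\ge0\quad\text{for each term }\tau\text{ and variable }x\in\tau.$$
Write it as $Ay\ge\beta$. Let $m$ be the number of rows and $N$ the number of columns.

### 5.1 Encoding the Linear System

▶ **Lemma 14.** *Given $\Phi$ and $d\ge2$, let $q=\lceil 2m/(d-1)\rceil$. In polynomial time we can construct an instance with tree-width at most two, out-degree at most $d$, unit requests and polynomially bounded numbers, such that*
$$\mu(\Phi)\le\mathrm{OPT}_M\le\mathrm{OPT}_S\le\mu(\Phi)+q+1.$$
*The same inequalities hold with $q=1$ for a variant in which all bandwidths are 1 and all nodes but one have out-degree at most two.*

**Proof.** Put $M=8N^2$. Arcs have length 0 and bandwidth 1 unless stated otherwise.

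*Chains.* For a column $j$ with $\ell_j$ non-zero entries, create clients $c_1,\dots,c_{M\ell_j}$ with $d_{\max}=2m$. Assign them cyclically to the rows in which the column is non-zero, so that each such row gets $M$ of them.

Create relay nodes $g_1,\dots,g_{M\ell_j}$. If the column is a term, also create a relay $g_0$. Every relay has an arc to a common node $h_1$. Client $c_u$ has a *stay* arc to $g_u$, and a *shift* arc to $g_{u-1}$ if that relay exists.

A client of row $i$ reaches $h_1$ with remaining distance either $2i-1$ (*low*) or $2i$ (*high*). If $A_{ij}=1$, staying is low and shifting is high. If $A_{ij}=-1$, the roles are reversed. The lengths of the stay and shift arcs are set accordingly.

*Hubs.* Let $W$ be the total number of chain clients. Create a path of hubs $h_1\to\dots\to h_q$, whose arcs have bandwidth $W$. Attach to each hub $W$ *guard* clients with $d_{\max}=0$.

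*Routes.* A *route* is a path of two arcs from a hub, through a new node, to a common root $z$. Its whole length lies on the first arc, and both arcs have the same bandwidth.

Suppose that row $i$ has $p_i$ positive entries and $n_i$ non-zero entries. Create two routes for it:

- a route of length $2i-1$ and bandwidth $M(p_i-\beta_i)$;
- a route of length $2i$ and bandwidth $M(n_i-p_i+\beta_i)$.

Attach at most $d-1$ routes to each hub. For the variant, use one hub, and replace each route of bandwidth $b$ by $b$ routes of bandwidth 1.

The graph consists of two parts that share only $h_1$. The part containing the chains becomes a forest when $h_1$ is deleted. The other part becomes a forest when $z$ is deleted. So the tree-width is at most two.

*Upper bound.* Take an optimal assignment and select one true term from each clause. This gives a 0/1 solution $y$ of $Ay\ge\beta$. Place replicas at $z$, at the hubs, and at the client $c_1$ of the chain of each true variable. Each hub serves its guards.

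The remaining clients of chain $j$ all shift if $y_j=1$, and all stay otherwise. The number of low clients of row $i$ is at most
$$M\big(p_i-(Ay)_i\big)\le M(p_i-\beta_i).$$
So the clients of row $i$ fit on its two routes, and they are served at $z$. No request is split.

*Lower bound.* Consider a Multiple solution with $s$ replicas. We may assume $s\le N$, since $\mu(\Phi)\le N$. Declare a variable true if its chain has a replica on a client or a relay. We show that this assignment satisfies $\Phi$.

Fix a chain, and let $\sigma_u\in[0,1]$ be the flow on the shift arc of $c_u$. Put $\sigma_u=0$ if that arc is absent. If neither $c_u$ nor $g_u$ has a replica, the arc leaving $g_u$ carries $1-\sigma_u+\sigma_{u+1}\le1$. Hence $\sigma_{u+1}\le\sigma_u$. This has two consequences:

- In the chain of a false variable, all $\sigma_u$ are zero.
- In any chain, the sequence $\sigma$ increases at most $s$ times, so its total variation is at most $2s+1\le3N$.

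Let $X_{ij}$ be the sum of $\sigma_u$ over the clients of chain $j$ in row $i$. Since rows are assigned cyclically, any two rows $i,i'$ in which column $j$ is non-zero satisfy
$$|X_{ij}-X_{i'j}|\le3N.\tag{7}$$

At most $2s$ units of chain requests are served without entering a route. Indeed, a chain client serves at most one unit, and a relay at most two. The guards cannot enter routes, and their total request equals the total capacity of the hubs. So the hubs serve at most one chain unit for each replica placed on a guard.

Now fix a row $i$. Consider all requests of the rows before $i$. Add, for each client of row $i$, the amount $1-\sigma_u$ if its entry is $+1$, and the amount $\sigma_u$ if its entry is $-1$. The total is
$$\sum_{i'<i}Mn_{i'}+Mp_i-\sum_jA_{ij}X_{ij}.$$
None of this flow can enter a route longer than $2i-1$. The routes of length at most $2i-1$ have total bandwidth $\sum_{i'<i}Mn_{i'}+M(p_i-\beta_i)$. Therefore
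$$\sum_jA_{ij}X_{ij}\ge M\beta_i-2N.\tag{8}$$

Let $i$ be the row of a clause. By (8), one of its terms $\tau$ has $X_{i\tau}\ge M/N-2$. Let $x$ be any variable of $\tau$, and let $i'$ be the row $y_x-y_\tau\ge0$. By (8) and (7),
$$X_{i'x}\ \ge\ X_{i'\tau}-2N\ \ge\ M/N-2-5N\ >\ 0.$$
So $x$ is true. Every clause therefore has a true term, and $s\ge\mu(\Phi)$. ◀

### 5.2 Tree-width Two: Inapproximability

We use two known hardness results.

The first is due to Dinur and Safra [9]. For every $\varepsilon>0$, it is NP-hard to approximate $\mu(\Phi)$ for formulas of the above form within $2^{\log^{1-\varepsilon}|\Phi|}$. The variant in Lemma 14 has polynomial size and preserves the optimum within a factor of 3. So the same hardness holds for replica placement, after adjusting $\varepsilon$.

The second is the hardness of Label Cover, obtained from bounded-occurrence 3SAT [10] by parallel repetition [12]. It gives a constant $c_0$ such that the following holds for every integer $\gamma\ge2$. On regular bipartite constraint graphs with degree and alphabet size at most $\gamma^{c_0}$, it is NP-hard to distinguish satisfiable instances from those in which at most a $1/\gamma$ fraction of the edges can be satisfied. (The usual biregular instances become regular by duplicating vertices.)

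Given such an instance with $K$ vertices, create a variable for each vertex-label pair and a clause for each edge. The terms of a clause are the label pairs that satisfy its edge. Then $m\le3\gamma^{3c_0}K$, and a satisfiable instance has $\mu(\Phi)\le K$.

Conversely, suppose that $\lambda K$ true variables satisfy $\Phi$. At most $K/4$ vertices have more than $4\lambda$ true labels. By regularity, at least half of the edges avoid these vertices. Choosing a random true label at each vertex satisfies an expected fraction of at least $1/(32\lambda^2)$ of the edges. So in the second case of the hardness result, $\mu(\Phi)\ge K\sqrt{\gamma/32}$.

For large $d$, choose the largest $\gamma$ with $6\gamma^{3c_0}\le d-1$. Then $q\le K$ in Lemma 14. The optimum is at most $3K$ in the first case and at least $K\sqrt{\gamma/32}$ in the second. This proves our last main result.

▶ **Theorem 15.** *The following hold under both policies, on DAGs of tree-width two with unit requests and polynomially bounded numbers.*

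1. *There is an absolute constant $c>0$ such that, for every sufficiently large fixed $d$, replica placement with bandwidths is NP-hard to approximate within $d^c$ at out-degree at most $d$.*
2. *For every $\varepsilon>0$, the problem is NP-hard to approximate within $2^{\log^{1-\varepsilon}n}$, even if all bandwidths are 1 and all nodes but one have out-degree at most two.*
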